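# Relationship Privacy: Accurate Answerability Is Undecidable for Conjunctive Queries with Disequality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rastogi, Hay, Miklau and Suciu showed that every *stable* conjunctive query can be answered with polylogarithmic error while protecting tuples from numerically bounded adversaries. We ask how far this class of queries can be enlarged. For queries without self-joins or disequalities we find the exact limit: a decidable condition, weaker than stability, separates polylogarithmic error from error at least linear in the domain size.

Our main result concerns queries with self-joins and one disequality, over a fixed schema of arity seven. From any linear information inequality we construct such a query. If the inequality is valid, the original algorithm answers the query privately with polylogarithmic error. If it is invalid, every private algorithm has polynomial error. A recent preprint shows that validity is undecidable. It follows that no decidable, or even recursively enumerable, criterion captures the answerable queries. Under differential privacy the corresponding question is decidable.

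The same reduction shows that the growth rate of global sensitivity is undecidable, which rules out an effective solution to an open problem of Rastogi et al.

**Keywords:** adversarial privacy, join queries, sensitivity, information inequalities, undecidability

## 1. INTRODUCTION

One tuple can change the answer to a join query by a polynomial in the domain size $m$. A differentially private algorithm then has polynomial error on some inputs. Rastogi, Hay, Miklau and Suciu [14] avoid this by restricting the adversary. Its prior is negatively dependent, is certain of at most $\log m$ tuples, and gives every other tuple probability below $(\log m)/m$. We call their guarantee *relationship privacy*. They achieve it, with polylogarithmic error on all inputs, for queries that pass a syntactic test called stability.

**Application: Deciding which queries to accept**

A curator who adopts this guarantee must decide which queries to answer. Stability rejects too many. For example, it rejects

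$$q(x,y) \text{ :- } R(x,y),\ S(y,z,w),$$

which we show can be answered with polylogarithmic error. One would like a test that accepts exactly the queries with this property. Rastogi et al. also pose a related problem: to determine global sensitivity from the structure of the query [14, Sec. 5.3]. We have three results on these questions.

▶ We reduce the validity of linear information inequalities to distinguishing polylogarithmic from polynomial error under relationship privacy. Validity was recently shown to be undecidable [18], so no exact test exists. The lower bound covers all algorithms, and the upper bound uses the algorithm of [14].

▶ We reduce the same problem to deciding, given a query and an integer $r$, whether the global sensitivity is $O(m^r)$. One relation of arity five and one disequality suffice.

▶ We give an exact test for queries without self-joins or disequalities. We also show that under differential privacy an exact test exists for all conjunctive queries with disequality. It is therefore the bound on the adversary that makes answerability undecidable.

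The queries in our reductions use constants, projection and self-joins, and their relations have arity greater than two. We make no undecidability claim for a single binary relation. Section 2 states the results and Section 3 proves them. Section 4 gives two extensions, and Section 5 reviews earlier work.

## 2. MAIN RESULTS

### 2.1 Background

We use the model of [14]. Attributes range over $D=\{0,\dots,m-1\}$. For a conjunctive query with disequality, $q\in CQ(\neq)$, we write $q(I)$ for the number of distinct head tuples on the instance $I$. The query has $g$ subgoals and $v$ variables, each of which occurs in a subgoal. It is fixed while $m$ grows.

An adversary is a distribution $P$ on instances. It belongs to $\mathcal{PTLM}$ if all instances in its support have the same size and, for every set $Q$ of tuples, the law $P_Q$ of $I\cap Q$ satisfies
$$P_Q(S)P_Q(S')\ge P_Q(S\cap S')P_Q(S\cup S')\qquad\text{for all }S,S'\subseteq Q.$$
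A tuple of probability 1 is *known*. The adversary is *$(\delta,k)$-bounded* if at most $k$ tuples are known and all others have probability below $\delta$. Throughout, as in [14],
$$\delta=(\log m)/m,\qquad k=\log m .$$

An algorithm is *$(\epsilon,\gamma)$-private* if $P(t\mid O)\le e^\epsilon P(t)+\gamma$ for every output $O$, tuple $t$ and $(\delta,k)$-bounded $P\in\mathcal{PTLM}$. It is *$(\Sigma,\Gamma)$-useful* if, on every input, the probability that it errs by $\Sigma$ or more is at most $\Gamma/m$.

**DEFINITION 2.1 (ANSWERABLE AND HARD QUERIES).** *A query is* answerable *if there is a constant $C$ such that, for all fixed $\epsilon,\Gamma>0$ and all large $m$, some $(\epsilon,0)$-private algorithm is $(\log^C m,\Gamma)$-useful.*

*A query* needs error *$\Sigma(m)$ if, for all fixed $\epsilon,\Gamma>0$ and $\gamma<1$ and all large $m$, no $(\epsilon,\gamma)$-private algorithm is $(\Sigma(m),\Gamma)$-useful. It is* hard *if it needs error $m^\eta$ for some $\eta>0$.*

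### 2.2 Algorithm

Our upper bounds for relationship privacy use the algorithm of [14]. We round its noisy answer so that both branches have the same set of outputs.

**Algorithm 2.1** (parameters $\lambda,\beta,\epsilon$)

1. With probability $\beta$, return a uniform element of $\{0,\dots,m^v\}$.
2. Otherwise, return the element of this set nearest to $q(I)+Lap(\lambda/\epsilon)$.

Here $Lap(b)$ has density proportional to $e^{-|z|/b}$. The *original parameters* are $\lambda=(8(v+1)g^2\log m)^{g-1}$ and $\beta=g/(\gamma m)$, for a fixed $\gamma>0$.

### 2.3 Undecidability

A *linear information inequality* $\Phi$ has the form $\sum_{S\subseteq[n]}\alpha_S H(X_S)\ge0$. The coefficients are integers, $H$ is entropy, and $X_S=(X_i)_{i\in S}$. The inequality is *valid* if it holds for all finitely valued random variables $X_1,\dots,X_n$.

**THEOREM 2.2 (ANSWERABILITY).** *Fix a schema with three relations, of arities 2, 4 and 7. From $\Phi$ one can compute a query $q_\Phi\in CQ(\neq)$, with one head variable and one disequality, such that:*

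1. *If $\Phi$ is valid, $q_\Phi$ is answerable. Moreover, Algorithm 2.1 with the original parameters is $(\epsilon,0)$-private on $q_\Phi$ for all large $m$.*
2. *If $\Phi$ is invalid, $q_\Phi$ is hard. This holds even if privacy is required only against adversaries with no known tuples.*

The global sensitivity $GS_q$ is the largest change in $q$ caused by replacing one tuple of an instance.

**THEOREM 2.3 (GLOBAL SENSITIVITY).** *From $\Phi$ one can compute an integer $r$ and a query $q\in CQ(\neq)$, over one relation of arity 5 and with one disequality, such that:*

1. *If $\Phi$ is valid, $GS_q\le2m^r$.*
2. *If $\Phi$ is invalid, $GS_q\ge m^{r+\eta}$ for some $\eta>0$ and all large $m$.*

These two theorems do not depend on [18]. From that preprint we use only the statement that *no algorithm decides whether a given linear information inequality is valid*.

**COROLLARY 2.4 (NO COMPLETE CRITERION).** *By [18]:*

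1. *No algorithm distinguishes answerable queries in $CQ(\neq)$ from hard ones.*
2. *Every recursively enumerable class that contains no hard query omits infinitely many queries on which Algorithm 2.1, with the original parameters, is private for large $m$.*
3. *No algorithm decides, given $q\in CQ(\neq)$ and $r$, whether $GS_q=O(m^r)$.*

*Proof.* Parts 1 and 3 are immediate. For part 2, note that invalid inequalities are recursively enumerable. By continuity each is violated by a rational distribution, and such a violation can be checked by comparing products of integer powers.

Suppose the class omitted only finitely many $q_\Phi$ with $\Phi$ valid. After adding them, we would have $q_\Phi$ in the class exactly when $\Phi$ is valid. Valid inequalities would then be enumerable too, so validity would be decidable. ∎

### 2.4 Queries without Self-Joins

For disjoint sets $K,A$ of subgoals, define
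$$\sigma_K(A)=|vars(A)\setminus vars(K)|-|A| .$$
Call $K$ *closed* if $\sigma_K(A)\ge1$ for every nonempty set $A$ of subgoals outside $K$.

**THEOREM 2.5 (DICHOTOMY).** *Let $q$ have no self-joins and no disequalities. If $vars(K)$ contains all head variables for every nonempty closed $K$, then $q$ is answerable. Otherwise it needs error $\Omega(m)$.*

In such a query, stability requires $\sigma_K(A)\le0$ whenever $K$ is nonempty and $A$ is its complement. The only nonempty closed set is then the set of all subgoals, so stable queries pass the test. The query in the introduction is unstable, since $\sigma_{\{R\}}(\{S\})=1$, but it passes as well.

### 2.5 Discussion

**Table 1: Can one decide whether polylogarithmic error is achievable?**

| Guarantee | Queries | Error | Decidable? |
|---|---|---|---|
| Differential privacy | all of $CQ(\neq)$ | $O(\log m)$ or $\Omega(m)$ | yes (Prop. 4.1) |
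| Relationship privacy | no self-joins, no $\neq$ | polylogarithmic or $\Omega(m)$ | yes (Thm. 2.5) |
| Relationship privacy | the queries $q_\Phi$ | polylogarithmic or $m^{\Omega(1)}$ | no (Cor. 2.4) |

Three features of the model produce the last row.

First, a bounded adversary can in effect know a large table. It leaves one attribute of each row uniformly random, and the query projects that attribute away.

Second, one disequality can make the query sensitive only where the table obeys functional dependencies. We arrange that a join over such a table has at most $m^r$ solutions exactly when $\Phi$ is valid.

Third, a subgoal with no spare attribute is matched with probability about $1/m$ at most. Such subgoals cancel the factor $m^r$, so only the excess over $m^r$ affects the error.

## 3. TECHNICAL RESULTS

### 3.1 Bounded Adversaries

We use the following fact from [14, Prop. 3.10], which rests on Feder and Mihail [7]. The class $\mathcal{PTLM}$ is closed under conditioning on a tuple, and each member satisfies $P(t\wedge M)\le P(t)P(M)$ for every increasing event $M$ that does not depend on $t$.

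**LEMMA 3.1 (COUPLING).** *Let $P\in\mathcal{PTLM}$ and let $B$ be a set of tuples. Then $P(B\subseteq I)\le\prod_{t\in B}P(t)$. If the left side is positive, there is a coupling of $I\sim P(\cdot\mid B\subseteq I)$ and $J\sim P$ with $I\subseteq J\cup B$ and $|J\setminus I|\le|B|$.*

*Proof.* The inequality follows by induction on $|B|$. For $B=\{t\}$, the quoted fact says that $I-t$ is stochastically dominated by $J-t$. Strassen's theorem [17] gives a coupling with $I-t\subseteq J$. For general $B$, condition on one tuple at a time and compose the couplings. Finally $|I|=|J|$, so $|J\setminus I|=|I\setminus J|\le|B|$. ∎

Say that $q$ has *typical sensitivity at most $\Lambda$* if
$$P\big[\,q(I)-q(I-t)>\Lambda\text{ for some }t\in I\,\big]\le\xi(m)$$
for all $(\delta,k+1)$-bounded $P\in\mathcal{PTLM}$, where $\xi(m)=m^{-\omega(1)}$ does not depend on $P$. The next lemma is a version of [14, Prop. 3.8] with $\gamma=0$.

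**LEMMA 3.2 (PRIVACY).** *Suppose $q$ has typical sensitivity at most $\lambda/2$, where $\lambda\ge1$, and let $\beta=\Theta(1/m)$. For fixed $\epsilon$ and large $m$, Algorithm 2.1 is $(\epsilon,0)$-private. With $\beta=\Gamma/(2m)$ it is $(O(\lambda\log m),\Gamma)$-useful.*

*Proof.* Fix a $(\delta,k)$-bounded $P\in\mathcal{PTLM}$ and a tuple $t$ with $P(t)>0$. Conditioning on $t$ raises no other marginal, so $P(\cdot\mid t)$ is $(\delta,k+1)$-bounded.

Couple $I\sim P(\cdot\mid t)$ with $J\sim P$ by Lemma 3.1. Each exceeds $I\cap J$ by at most one tuple. Except with probability $2\xi$, both $q(I)$ and $q(J)$ therefore lie between $q(I\cap J)$ and $q(I\cap J)+\lambda/2$. In that case their output probabilities differ by a factor of at most $e^{\epsilon/2}$. Hence
$$P(O\mid t)\le e^{\epsilon/2}P(O)+2\xi .$$
Since $P(O)\ge\beta/(m^v+1)$, the right side is at most $e^\epsilon P(O)$ for large $m$. Bayes' rule gives privacy. For utility, the noise exceeds $(2\lambda/\epsilon)\ln m$ in absolute value with probability $m^{-2}$. ∎

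Our lower bounds use *block priors*, which choose one tuple independently from each of several disjoint sets. Block priors belong to $\mathcal{PTLM}$. Indeed, the size of the instance is fixed, and each $P_Q$ is a product of laws supported on sets of size at most one. For one such factor, the defining inequality is an equality if $S,S'$ are comparable, and its right side is zero otherwise.

To include a tuple with probability $\pi$, we put it in a block with $m$ *filler* tuples, each of probability $(1-\pi)/m$.

**LEMMA 3.3 (BREACH).** *Fix $\rho>0$. Suppose that for all large $m$ there are a $(\delta,k)$-bounded block prior $P$ and a tuple $t$ with*
$$P(t)=\delta/2,\qquad P(q=0\mid\neg t)=1,\qquad P(q\ge2\Sigma\mid t)\ge\rho .$$
*Then $q$ needs error $\Sigma$.*

*Proof.* Consider a $(\Sigma,\Gamma)$-useful algorithm, and let $E$ be the event that its output is at least $\Sigma$. Then $P(E\mid\neg t)\le\Gamma/m$, and $P(E\mid t)\ge\rho/2$ for large $m$. The odds of $t$ given $E$ are at least $\rho\log m/(4\Gamma)$, so $P(t\mid E)\to1$. Privacy, averaged over the outputs in $E$, would give $P(t\mid E)\le\gamma+o(1)$. ∎

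### 3.2 From Inequalities to Functional Dependencies

A *system* consists of finitely many variables and a list of rules $(a_l,b_l)\to c_l$, for $l=1,\dots,L$, where $a_l,b_l,c_l$ are variables. An *interpretation* gives each rule its own partial function $f_l$ from $D^2$ to $D$. A *solution* is an assignment of values in $D$ with $f_l(a_l,b_l)=c_l$ for all $l$.

**PROPOSITION 3.4 (THRESHOLD).** *From $\Phi$ one can compute a system with distinguished variables $u_0,\dots,u_r$, where $r\ge1$, such that:*

1. *If $\Phi$ is valid, every interpretation has at most $m^r$ solutions.*
2. *If $\Phi$ is invalid, there is $\eta>0$ such that for all large $m$ the following holds. There are an interpretation and sets $U_0,\dots,U_r\subseteq D$, with $\prod_j|U_j|\ge m^{r+\eta}$, such that every point of $U_0\times\dots\times U_r$ extends to a solution.*

*Proof.* Write $\Phi$ as $\sum_{S\in\mathcal S}H(X_S)\le\sum_{T\in\mathcal T}H(X_T)$, where $\mathcal S,\mathcal T$ are multisets of nonempty sets. Adding $H(X_{[n]})$ to both sides makes both multisets nonempty. Substituting $H(X_S)=H(X_{[n]})-H(X_{[n]}\mid X_S)$ on the left gives the equivalent form
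$$p\,H(X_{[n]})\ \le\ \sum_{j=1}^r H(X_{B_j}\mid X_{A_j}),\tag{1}$$
where $p,r\ge1$ are integers, $A_j\subseteq B_j$, and $B_j\ne\emptyset$.

**The system.** Take a variable $y_S$ for each nonempty $S\subseteq[n]$, and put $u_0=y_{[n]}$. For each $j\in[r]$, take new variables $u_j$, $w_{j,1},\dots,w_{j,p}$ and $z_{j,1},\dots,z_{j,p-1}$. Let $z_{j,p}$ denote $y_{B_j}$. Let $z_{j,0}$ denote $y_{A_j}$, or $u_j$ if $A_j$ is empty. The rules are:

- (R1) $(y_S,y_T)\to y_W$ whenever $W\subseteq S\cup T$.
- (R2) $(u_0,u_j)\to w_{j,i}$ and $(w_{j,i},w_{j,i})\to u_j$, for $j\in[r]$ and $i\in[p]$.
- (R3) $(z_{j,i-1},w_{j,i})\to z_{j,i}$, for $j\in[r]$ and $i\in[p]$.

Informally, the $p$ variables $w_{j,i}$ must jointly describe $y_{B_j}$ given $y_{A_j}$, and each must also hold $u_j$. So $u_j$ loses a $1/p$ share of the length of that description.

**Valid inequalities.** Fix an interpretation that has a solution. Choose a solution uniformly at random, and measure entropy to base $m$. Every variable has entropy at most 1. Put $X_i=y_{\{i\}}$. By (R1), $y_S$ and $X_S$ determine each other.

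Fix $j\in[r]$. By (R3), $X_{A_j}$ and $w_{j,1},\dots,w_{j,p}$ determine $X_{B_j}$. By (R2), each $w_{j,i}$ determines $u_j$. Therefore
$$H(X_{B_j}\mid X_{A_j},u_j)\le\sum_{i=1}^pH(w_{j,i}\mid u_j)\le p\,(1-H(u_j)).$$
Both $X_{A_j}$ and $X_{B_j}$ are functions of $u_0$. So the mutual information satisfies $\mathrm I(u_j;X_{B_j}\mid X_{A_j})\le\mathrm I(u_j;u_0)$. As $p\ge1$, we get
$$H(X_{B_j}\mid X_{A_j})\le p\,(1-H(u_j))+\mathrm I(u_j;u_0)\le p\,(1-H(u_j\mid u_0)).$$
The variables $u_0,\dots,u_r$ determine the whole solution. Hence
$$\log_m(\#\text{solutions})\le H(u_0)+\sum_{j=1}^rH(u_j\mid u_0)\le r+H(X_{[n]})-\frac1p\sum_{j=1}^rH(X_{B_j}\mid X_{A_j}).\tag{2}$$
If (1) is valid, this is at most $r$.

**Invalid inequalities.** Let $\mu$ be a distribution that violates (1), with finite support $\Omega$. In natural logarithms, put
$$h_0=H(X_{[n]}),\quad h_j=H(X_{B_j}\mid X_{A_j}),\quad \kappa=h_0-\frac1p\sum_{j=1}^r h_j>0,\quad \tau=\frac{\kappa}{2(r+1)} .$$
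For a sequence $\omega\in\Omega^N$, let $\omega_S$ be the sequence of its projections to $S$. Let $U_0$ consist of the sequences with
$$\mu^N(\omega)\le e^{-N(h_0-\tau)}\quad\text{and}\quad\mu^N(\omega_{B_j}\mid\omega_{A_j})\ge e^{-N(h_j+\tau)}\ \text{ for all }j\in[r].$$
For large $N$, the law of large numbers gives $\mu^N(U_0)\ge1/2$. Thus $|U_0|\ge\frac12e^{N(h_0-\tau)}$.

Within $U_0$, each value of $\omega_{A_j}$ occurs with at most $e^{N(h_j+\tau)}$ values of $\omega_{B_j}$. Number these values by $p$-digit strings in base
$$M_j=\lceil e^{N(h_j+\tau)/p}\rceil .$$
Choose $N=\lfloor\alpha\ln m\rfloor$, with the constant $\alpha>0$ so small that $|\Omega|^NM_j^p\le m$ for all $j$ and all large $m$. Let $U_j$ be a set of size $\lfloor m/M_j\rfloor$.

To each $(\omega,u_1,\dots,u_r)\in U_0\times\dots\times U_r$ associate the following assignment.

- $y_S=\omega_S$.
- $w_{j,i}$ consists of $u_j$ and the $i$-th digit of the number of $\omega_{B_j}$.
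- For $0<i<p$, $z_{j,i}$ consists of $\omega_{A_j}$ and the first $i$ digits.

Each variable takes at most $m$ values, so we may rename its values into $D$. On this family of assignments, the left side of every rule determines its right side. This defines an interpretation of which all these assignments are solutions. Finally,
$$\prod_{j=0}^r|U_j|\ \ge\ \tfrac12\,4^{-r}m^r e^{N(\kappa-\tau-r\tau/p)}\ \ge\ \tfrac12\,4^{-r}m^re^{N\kappa/2}.$$
For large $m$ this exceeds $m^{r+\eta}$, with $\eta=\alpha\kappa/4$. ∎

### 3.3 Proof of Answerability (Theorem 2.2)

Take the system of Proposition 3.4. The schema has relations $T,C,F$, of arities $2,4,7$. Each underscore below is a fresh existential variable. The indices $l$ and $j$ appear as constants, and $x,x',d,a,b,c,c'$ are variables not in the system.

$$\begin{aligned}
q_\Phi(x)\text{ :- }\ &T(x,\_),\\
&F(x,x,l,a_l,b_l,c_l,\_)\qquad(l=1,\dots,L),\\
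&C(x,j,u_0,u_j)\qquad\qquad\ \ (j=0,\dots,r),\\
&T(x',\_),\ F(x,x',d,a,b,c,\_),\ F(x,x',d,a,b,c',\_),\ c\ne c' .
\end{aligned}$$

We use the following terms for a value $x\in D$ and an instance $I$.

- The *facts* of $x$ are the quadruples $(l,a,b,c)$ such that some tuple $F(x,x,l,a,b,c,\cdot)$ is in $I$. The *key* of a fact is $(l,a,b)$.
- The *excess* $\mathrm{ex}_x(I)$ is the number of facts minus the number of distinct keys.
- An assignment to the system variables *fits* $x$ if it satisfies the second line of the query. Its *coins* are the $r+1$ tuples required by the third line.
- The value $x$ is *exposed* if $\mathrm{ex}_x(I)=0$ and some assignment that fits $x$ has all its coins in $I$.

**LEMMA 3.5 (LOCALITY).** *For every $t\in I$, the difference $q_\Phi(I)-q_\Phi(I-t)$ is at most one more than the number of exposed values.*

*Proof.* Let $x$ be an answer on $I$ but not on $I-t$, and suppose $x$ is not the first entry of $t$. The first three lines use only tuples whose first entry is $x$, so they still hold on $I-t$. If $\mathrm{ex}_x(I)>0$, two facts of $x$ share a key, and the last line holds on $I-t$ with $x'=x$. Then $x$ would still be an answer. So $\mathrm{ex}_x(I)=0$, and $x$ is exposed. ∎

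We next bound the number of exposed values. The adversary may correlate coins with facts. In particular, a coin may displace a tuple that would have caused an excess. The coupling limits this to one tuple per coin.

**PROPOSITION 3.6 (TYPICAL SENSITIVITY).** *Let $\theta\ge0$, and suppose every interpretation has at most $m^{r+\theta}$ solutions. Then $q_\Phi$ has typical sensitivity $O(m^\theta\log^{r+1}m)$.*

*Proof.* We first show that in any instance $J$,
$$\#\{\text{assignments that fit }x\}\le2^{\mathrm{ex}_x(J)}\,m^{r+\theta}.\tag{3}$$
Choosing one fact for each key gives an interpretation. A key with $i$ facts offers $i\le2^{i-1}$ choices, so at most $2^{\mathrm{ex}_x(J)}$ interpretations arise. A fitting assignment uses one fact for each rule $l$, so it solves one of them. This proves (3).

Let $P\in\mathcal{PTLM}$ be $(\delta,k+1)$-bounded. Let $Z$ be a set of $s$ values, none of which is the first entry of a known tuple. Fix assignments $\phi=(\phi_x)_{x\in Z}$, and let $B_\phi$ be the set of their coins. It consists of $s(r+1)$ distinct tuples, none of them known.

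Let $E_\phi$ be the event that $B_\phi\subseteq I$ and that, for all $x\in Z$, $\phi_x$ fits $x$ and $\mathrm{ex}_x(I)=0$. Suppose $P(E_\phi)>0$, and couple $I\sim P(\cdot\mid B_\phi\subseteq I)$ with $J\sim P$ by Lemma 3.1. Every $F$-tuple of $I$ is in $J$. Moreover, $J$ has at most $s(r+1)$ tuples outside $I$, and each raises the total excess by at most one. Hence
$$P(E_\phi)\le\delta^{s(r+1)}\Pr_{J\sim P}\Big[\text{each }\phi_x\text{ fits }x\text{ in }J,\ \text{ and }\sum_{x\in Z}\mathrm{ex}_x(J)\le s(r+1)\Big].$$
Sum over $\phi$, and apply (3) to each $J$. This gives
$$P(\text{every }x\in Z\text{ is exposed})\le\big((2\delta)^{r+1}m^{r+\theta}\big)^s .$$
There are at most $(em/s)^s$ choices of $Z$. So the probability that at least $s+k+1$ values are exposed is at most
$$\big(e\,m^\theta(2\log m)^{r+1}/s\big)^s .$$
For $s=\lceil e^2m^\theta(2\log m)^{r+1}\rceil$ this is at most $e^{-s}$, which is $m^{-\omega(1)}$ because $r\ge1$. Lemma 3.5 completes the proof. ∎

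**Valid inequalities.** Proposition 3.6 applies with $\theta=0$, so $q_\Phi$ is answerable by Lemma 3.2. Since $g-1\ge r+2$, the original $\lambda$ exceeds twice the typical sensitivity for large $m$. Lemma 3.2 thus covers the original parameters too.

**Invalid inequalities.** Take the interpretation $(f_l)$ and the sets $U_j$ from Proposition 3.4. We build a block prior. For each $x\in\{2,\dots,m-1\}$, each pattern below is one block, in which the last entry is chosen uniformly from $D$:

- $T(x,\cdot)$;
- $F(x,x,l,a,b,f_l(a,b),\cdot)$, for each $l$ and each $(a,b)$ in the domain of $f_l$;
- $F(x,1,0,0,0,0,\cdot)$ and $F(x,1,0,0,0,1,\cdot)$.

For the same values $x$, include each tuple $C(x,j,a,b)$ with $0\le j\le r$ independently with probability $1/m$. Include the target $t=T(1,0)$ independently with probability $\delta/2$.

These last blocks need $O(m^4)$ fillers, which we take from the $m^6$ tuples of $F$ with first entry 0. Fillers have no effect on the query, since no tuple $T(0,\cdot)$ is ever present. All marginals are below $\delta$ for large $m$.

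Suppose $t$ is absent. An answer must have $x\ge2$, and the $F$-tuples force $x'\in\{x,1\}$. The choice $x'=x$ fails because $\mathrm{ex}_x(I)=0$. The choice $x'=1$ fails because no tuple $T(1,\cdot)$ is present. Thus $q_\Phi=0$.

Suppose $t$ is present. The last line now holds for every $x\ge2$, with $x'=1$. So $x$ is an answer whenever some point of $U_0\times\dots\times U_r$ has all its coins present. We use the bound $1-(1-y)^i\ge iy/2$, which holds for $iy\le1$. For fixed $x$ and $u_0\in U_0$, suitable $u_1,\dots,u_r$ exist with probability at least
$$\pi=\frac1m\prod_{j=1}^r\frac{|U_j|}{2m}.$$
These events are independent for distinct pairs $(x,u_0)$, and $\pi|U_0|\le1$. Hence $q_\Phi$ dominates a binomial variable with $m-2$ trials and success probability
$$\pi|U_0|/2\ \ge\ 2^{-r-1}m^{\eta-1}.$$
By Chebyshev's inequality, $q_\Phi\ge2m^{\eta/2}$ with probability at least $1/2$ for large $m$. By Lemma 3.3, $q_\Phi$ needs error $m^{\eta/2}$. ∎

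### 3.4 Proof of Global Sensitivity (Theorem 2.3)

Use the same system and one relation $G$:
$$\begin{aligned}
q(u_0,\dots,u_r)\text{ :- }\ &G(l,a_l,b_l,c_l,u_0)\qquad(l=1,\dots,L),\\
&G(d,a,b,c,\_),\ G(d,a,b,c',\_),\ c\ne c' .
\end{aligned}$$

Let $\Phi$ be valid, and insert a tuple $t$ into an instance $I$. At most $m^r$ new answers have $u_0$ equal to the last entry of $t$. Any other new answer already satisfied the first line on $I$. If there is such an answer, the second line must fail on $I$. The first four attributes of $G$ then define an interpretation, so there are at most $m^r$ such answers.

An insertion therefore raises $q$ by between $0$ and $2m^r$. Comparing two insertions into the same instance gives $GS_q\le2m^r$.

Let $\Phi$ be invalid, and take the interpretation from Proposition 3.4. Form the instance with all tuples $G(l,a,b,f_l(a,b),u)$ for $u\in D$, together with $G(0,0,0,0,0)$ and $G(0,0,0,0,1)$. The second line fails, so $q=0$. Replacing the last tuple by $G(0,0,0,1,1)$ makes every point of $U_0\times\dots\times U_r$ an answer. ∎

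### 3.5 Proof of the Dichotomy (Theorem 2.5)

The argument adapts the rigid and safe extensions of Shelah and Spencer [16]. We also use the sunflower lemma [6]: among more than $b!\,s^b$ distinct sets of size $b$, there are $s$ whose pairwise intersections all coincide. The common intersection is the *kernel*, and the remainders are the *petals*.

**Upper bound.** Suppose $K$ is not closed. Let $A$ be an inclusion-minimal nonempty set with $\sigma_K(A)\le0$. We claim that, under any $(\delta,k+1)$-bounded $P\in\mathcal{PTLM}$, the following holds with probability $1-m^{-\omega(1)}$. Every assignment to $vars(K)$ has only polylogarithmically many extensions to $vars(K\cup A)$ that satisfy $A$.

Identify an extension with the $|A|$ tuples it uses, and put $s=\lceil e^2\log^{g+1}m\rceil$. If there are more than $g!\lceil s+k+1\rceil^g$ extensions, then $\lceil s+k+1\rceil$ of them form a sunflower. At least $s$ of its petals contain no known tuple. As there are no self-joins, the kernel corresponds to a set $A'\subsetneq A$.

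Once the values of $vars(K\cup A')$ are fixed, a petal has $b=|A\setminus A'|$ tuples and $a=|vars(A)\setminus vars(K\cup A')|$ free variables. By minimality of $A$,
$$a-b=\sigma_K(A)-\sigma_K(A')\le0 .$$
By Lemma 3.1, such a sunflower occurs with probability at most
$$2^gm^v\,(m^a\delta^b)^s/s!\ \le\ 2^gm^ve^{-s}.$$
This proves the claim.

An answer lost by deleting $t$ must use $t$ for the unique subgoal on its relation. Start with $K$ consisting of that subgoal, and add minimal sets $A$ until $K$ is closed. This takes at most $g$ steps, and $vars(K)$ then contains the head variables. By the claim, the typical sensitivity is polylogarithmic. Lemma 3.2 applies.

**Lower bound.** Let $K$ be nonempty and closed, and let $x\notin vars(K)$ be a head variable. Set the variables of $K$ to 0. Make one of the resulting tuples the target $t$, with probability $\delta/2$, and make the others known.

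Call the remaining variables *new*, and let them range over the $n=m-1$ nonzero values. Each subgoal outside $K$ has at least two new variables. Distinguish one of them. For each assignment to the others, form a block that chooses the distinguished value uniformly. As fillers for $t$, use $m$ instances of a subgoal outside $K$ in which one new variable is 0. If $t$ is absent, its relation is empty and $q=0$.

Suppose $t$ is present. Fix a nonzero value of $x$, and let $W$ count the satisfying assignments to the other new variables. Consider the ordered pairs of assignments that give the same tuple on exactly the set $A$ of subgoals outside $K$. Such a pair agrees on the new variables of $A$. At least $|A|$ of these variables are different from $x$, because $K$ is closed.

These pairs therefore form at most an $n^{-|A|}$ fraction of all pairs. Each is satisfied with probability at most $n^{|A|}$ times the product of its two individual probabilities. Summing over $A$ gives $\mathbb E W^2\le2^g(\mathbb EW)^2$, so $\Pr[W>0]\ge2^{-g}$.

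The number of values of $x$ with $W>0$ is at most $n$ and has mean at least $2^{-g}n$. It is thus at least $2^{-g-1}n$ with probability at least $2^{-g-1}$. Lemma 3.3 applies. ∎

## 4. EXTENSIONS

### 4.1 Differential Privacy

Here neighboring instances differ by the insertion of one tuple. Let $\Delta_q(m)=\max_{I,t}\,(q(I+t)-q(I))$. For fixed $\epsilon$ and $\Gamma$, Laplace noise [5] is $(O(\Delta_q\log m),\Gamma)$-useful. Conversely, for large $m$ no $\epsilon$-differentially private algorithm is $(\Delta_q/2,\Gamma)$-useful, since two neighboring instances would have disjoint sets of accurate outputs.

**PROPOSITION 4.1 (DECIDABLE GAP).** *For every $q\in CQ(\neq)$, either $\Delta_q=O(1)$ or $\Delta_q=\Omega(m)$, and one can decide which.*

*Proof.* A *flower* consists of a tuple $t$, a set $D_0$ containing the entries of $t$ and the constants of $q$, and assignments $\phi_1,\dots,\phi_s$ that satisfy the disequalities. Each $\phi_i$ arises from $\phi_1$ by injectively renaming its values outside $D_0$ to values outside $D_0$. These values form the $i$-th petal, and the petals must be disjoint.

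Let $J$ contain all tuples used by the $\phi_i$, except $t$. Call the flower *critical* if the head tuple of $\phi_1$ has a value outside $D_0$ and is not an answer on $J$. Up to renaming and unused values there are finitely many flowers with $v+1$ petals. So we can decide whether one of them is critical.

Suppose one is. Extend it to $\Omega(m)$ petals. An assignment producing the head tuple of $\phi_1$ on the enlarged $J$ would meet at most $v$ petals. By symmetry it would give such an assignment on the original $J$, which is impossible. The same holds for each $\phi_i$. Inserting $t$ therefore creates $\Omega(m)$ answers.

Conversely, suppose $\Delta_q$ is unbounded. Take $I$ and $t$ with sufficiently many new answers, and choose a satisfying assignment for each. Adjoin the constants of $q$ and the entries of $t$ to each assignment's set of values. These sets have bounded size, and each comes from boundedly many assignments.

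Apply the sunflower lemma to these sets, and let $D_0$ be the kernel. By the pigeonhole principle, $v+1$ of the assignments have the same values in $D_0$ and the same equalities elsewhere, so they form a flower. Their head tuples are distinct and $J\subseteq I$, so the flower is critical. ∎

### 4.2 Arbitrarily Small Exponents

Relationship privacy has no such gap.

**PROPOSITION 4.2 (NO GAP).** *For every $\theta>0$ there is a hard query in $CQ(\neq)$ that, for all fixed $\epsilon,\Gamma>0$ and large $m$, has an $(\epsilon,0)$-private, $(m^\theta,\Gamma)$-useful algorithm.*

*Proof.* Take an integer $p>\max(1,1/\theta)$. The invalid inequality $pH(X_1)\le(p-1)H(X_1)$ has the form (1), with $r=p-1$. The query built from it is hard by Section 3.3. By (2), every interpretation has at most $m^{r+1/p}$ solutions. Now apply Proposition 3.6 and Lemma 3.2. ∎

## 5. DISCUSSION & RELATED WORK

### 5.1 Recap

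Stability can be replaced by an exact test when a query has no self-joins or disequalities. Given [18], this cannot be done for all of $CQ(\neq)$. A better perturbation algorithm would not help. On the queries $q_\Phi$, whenever any algorithm achieves polylogarithmic error privately, the algorithm of [14] already does.

### 5.2 Related Results on Sensitivity

The closest work after [14] is that of Arapinis, Figueira and Gaboardi [2]. They show that the sensitivity of counting queries is uncomputable for relational algebra and computable for conjunctive queries, where it is often unbounded. Proposition 4.1 shows that boundedness stays decidable with disequalities. Theorem 2.3 concerns the rate of growth in $m$, for monotone queries. The sunflower argument in Proposition 4.1 is standard, and a similar gap between constant and linear growth is known for generalized Turán numbers; see [8].

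Dong and Yi [4] bound global sensitivity through fractional edge covers and give nearly instance-optimal differentially private algorithms. Karwa et al. [12] and Blocki et al. [3] obtain accurate subgraph counts on favorable graphs. These works keep differential privacy and let the error depend on the input. They do not determine which queries admit small error on all inputs against bounded adversaries.

**Other Related Work.** Entropy was connected to join sizes under functional dependencies by Gottlob, Lee, Valiant and Valiant [10] and by Gogacz and Toruńczyk [9]. Our systems are a form of Riis's guessing games [15]. Proposition 3.4 builds on these ideas and on the usual typical-sequence construction. Its additional ingredient is the gadget (R2)–(R3), which turns an arbitrary linear inequality into a single integer threshold.

Bag containment was shown undecidable for queries with disequalities by Jayram, Kolaitis and Vee [11]. It was linked to information inequalities in [1], and recently shown undecidable without disequalities [13, 18]. The undecidability in Corollary 2.4 is inherited from [18]; our contribution is the reductions.

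### 5.3 Open Questions and Future Work

Is answerability decidable over a single binary relation, the setting of social networks? Our adversary stores its tables with the help of spare attributes, which edges lack. The question is also open for queries with self-joins but no disequality, and for queries without projection. Finally, the exponent in our lower bound depends on the query. We do not know whether one can effectively distinguish answerable queries from those that need error $\Omega(m)$.
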